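# Generalization of Deep ResNets in the Mean-Field Regime: A Product-of-Widths Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Known generalization bounds for deep mean-field ResNets do not say which tasks these networks learn once they leave the lazy regime. We give nearly matching upper and lower bounds, task by task, for tanh ResNets with fixed scaling factors. Let $A(W)$ be the smallest error of a threshold network whose layer widths have product at most $W$. Given $n$ samples, minimizers of the Kullback–Leibler (KL) regularized loss have test error at least $A(n^{O(\log\log n)})-3/n$ for every regularization strength. For a suitable strength, the error is at most $O(A(n^c)+n^{-c})$. Sample complexity is thus governed by the product of the widths of the best teacher, rather than by its size. In particular, all parities are learned from polynomially many samples, and the encoder moves a KL distance of order $\log d$ to learn them. The main tool is a multilevel compression theorem that is uniform in depth and hidden dimension. These minimizers are the large-width equilibria of noisy gradient descent. We also exhibit a task that they learn, but on which the mean-field Langevin dynamics stays at trivial error forever.

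## 1 Introduction

A very deep and wide ResNet (He et al., 2016) can be described by one probability measure over neurons for each layer. Unlike the kernel description, this *mean-field* description allows features to change during training (Lu et al., 2020; Ding et al., 2022).

Chen et al. (2024) studied generalization in this model through the KL divergence from the Gaussian initialization. Their bound requires an output scale that grows with the sample size, and the divergence then tends to zero. They asked for a setting, such as sparse parity, in which the learned distribution moves far from its initialization. At a fixed scale, the standard estimates grow exponentially with the size of the weights, and they give only sufficient conditions for learning. This leaves a basic question:

> *Which tasks does a deep mean-field ResNet learn outside the lazy regime, and from how many samples?*

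We answer it for minimizers of the KL-regularized loss, including the minimum-KL interpolant used in the generalization proof of Chen et al. Our contributions are as follows.

- **The learning curve.** The test error lies between $A(n^{C\log\log n})$ and $C\,A(n^c)$, up to vanishing terms (Theorem 4.5). The lower bound holds for each task separately and for every regularization strength.
- **Compression.** A network with divergence $R$ is close to a threshold network with width product $e^{O(T\log T)}$, where $T=R+\log(d/\varepsilon)$ (Theorem 4.3). Sampling equally many neurons at each step of the same construction would give only $e^{O(T^2)}$.
- **Feature learning.** Polynomial-size teachers of constant depth are learned from polynomially many samples. On parities, the divergence of the encoder is $\Theta(\log d)$ (Corollary 4.6).
- **Training.** Noisy gradient descent reaches these minimizers if time tends to infinity before width. The mean-field dynamics, in which width is infinite from the start, can fail completely (Proposition 4.7 and Theorem 4.8).

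The positive results concern minimizers and equilibria. We do not claim that they can be found efficiently.

## 2 Related Work

### 2.1 Infinite-width, infinite-depth ResNets

Lu et al. (2020) and Ding et al. (2022) prove optimality of the mean-field gradient flow under a convergence assumption. Barboni et al. (2024) prove convergence from a small initial loss. Chaintron et al. (2026) identify the limit of large hidden dimension. Upper bounds on the generalization error are given by E et al. (2019) for a flow-induced norm, by Marion (2023) for neural ODEs, and by Chen et al. (2024).

### 2.2 Weight norms and circuits

Norm-based capacity bounds give learning guarantees for feedforward networks of fixed depth (Neyshabur et al., 2015). Parkinson et al. (2024) separate depths two and three in sample complexity. We use their observation that a cheap interpolant prevents a regularized learner from finding an expensive target. Boix-Adsera (2025) shows that an infinitely deep ResNet can compute at a small amplitude and then amplify at logarithmic cost. Our constructions use this idea.

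Jacot (2025) relates a sensitivity-weighted ResNet norm to circuit *size*, using pruning and multilevel Monte Carlo. Musat (2026) relates the weight norm of fixed-precision looped networks to Kolmogorov complexity. The KL penalty leads to a different complexity measure. Our compression scheme combines neuron sampling (Barron, 1993) with ideas from multilevel Picard iteration (E et al., 2021) and nested variance reduction (Zhou et al., 2018).

### 2.3 Mean-field Langevin analysis

For two-layer networks the free energy is convex, and the Langevin dynamics converges globally under a log-Sobolev condition (Nitanda et al., 2022; Chizat, 2022). It learns parities of fixed sparsity (Suzuki et al., 2023), with a better exponent than the one we obtain.

For ResNets, Jabir et al. (2019) prove convergence under strong regularization. Daudin and Delarue (2025) prove a generic local Polyak–Łojasiewicz inequality at any regularization strength. Our negative result is related to the need for correlation with shallow models (Malach et al., 2021) and to the local minimum at the origin of regularized deep linear networks (Ziyin et al., 2022).

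## 3 From Discrete to Continuous ResNet

### 3.1 Problem setting

Let $(x_i,y_i)_{i\le n}$ be i.i.d. from a distribution $\mu$ on $\mathbb S^{d-1}\times\{\pm1\}$. Inputs are padded with zeros to the hidden dimension $D$. The empirical loss and the test error are

$$\widehat{\mathcal L}(f)=\frac1{2n}\sum_{i=1}^n(f(x_i)-y_i)^2,\qquad \mathcal E(f)=\mathbb E_\mu(f(x)-y)^2 .$$

The 0–1 error of $f$ is at most $\mathcal E(f)$. We fix scaling factors $\alpha,\beta>0$, for instance $\alpha=\beta=1$. Constants $c,C>0$ depend only on $\alpha,\beta$ and may change from line to line.

### 3.2 ResNets in the infinite depth and width limit

Let $\sigma=\tanh$, and let the depth be $L\in\mathbb N\cup\{\infty\}$. Put $[s]=\lfloor Ls\rfloor/L$ for finite $L$, and $[s]=s$ otherwise.

A *network* consists of laws $(\nu^s)_{s\in[0,1)}$ on $\mathbb R^D\times\mathbb R^D\times\mathbb R$, measurable in $s$ with $\nu^s=\nu^{[s]}$, and a law $\tau$ on $\mathbb R\times\mathbb R^D\times\mathbb R$. It computes

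$$Z(s)=x+\alpha\int_0^s v_r(Z([r]))\,dr,\qquad v_r(z)=\int u\,\sigma(w\cdot z+b)\,d\nu^r(u,w,b),$$

$$f(x)=\beta\int u\,\sigma(w\cdot Z(1)+b)\,d\tau(u,w,b).$$

For $L=\infty$ this is the model of Chen et al. (2024). Let $\mathrm{KL}(\cdot)$ denote divergence from the standard Gaussian, and define

$$K_\nu=\int_0^1\mathrm{KL}(\nu^s)\,ds,\qquad K=K_\nu+\mathrm{KL}(\tau),\qquad F_\lambda=\widehat{\mathcal L}+\lambda K .$$

For $\lambda>0$, a network is *$\lambda$-optimal* if $F_\lambda\le\inf F_\lambda+\lambda$. It is *$0$-optimal* if it interpolates the sample and its $K$ is within $1$ of the infimum over interpolants.

#### 3.2.1 Parameter evolution

Take $L<\infty$, with $M$ neurons in each block and $N=LM$ neurons in the head. The measures above are then empirical measures of a parameter vector $\Theta$. Noisy gradient descent with weight decay is

$$d\Theta=-(N\nabla\widehat{\mathcal L}+\lambda\Theta)\,dt+\sqrt{2\lambda}\,dB_t .$$

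This is a nondegenerate reversible diffusion with a finite invariant measure. Its law therefore converges to

$$\pi_M\propto\exp\big(-N\widehat{\mathcal L}/\lambda-|\Theta|^2/2\big).$$

The *mean-field dynamics* is the layerwise Wasserstein gradient flow of $F_\lambda$, started at the standard Gaussian. Our statements about it apply to any solution along which $\widehat{\mathcal L}$ is continuous and the energy dissipation inequality holds.

### 3.3 Assumptions

**Assumption 3.1 (Data).** We have $n\ge\max(d,3)$. For $i\ne j$, either $(x_i,y_i)=(x_j,y_j)$ or $x_i\cdot x_j\le1-n^{-10}$.

**Remark:** The separation condition always holds for a Boolean function on the cube $\{\pm d^{-1/2}\}^d$. It holds with high probability if the inputs have a bounded density on the sphere and $d\ge2$.

**Assumption 3.2 (Architecture).** We have $D\ge d+1$ and $L\ge C_0\log n$ for a sufficiently large constant $C_0$. The value $L=\infty$ is allowed.

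**Definition 3.3 (Threshold networks).** A threshold network $h$ has layers $0,\dots,\ell$, with $\ell\ge1$ and widths $m_0,\dots,m_\ell$, and a resolution $\gamma\in(0,1]$.

- A gate in layer $0$ computes $\operatorname{sign}(\xi\cdot x+\theta)$, where $|\xi|=1$ and $|\theta|\le2$.
- A later gate computes $\operatorname{sign}(\theta+\sum_j\epsilon_jg_j)$. Here $g_j$ ranges over the gates of all earlier layers, $\epsilon_j\in\{-1,0,1\}$, and $\theta\in\mathbb Z+\frac12$.
- If $|\xi\cdot x+\theta|<\gamma$ at some gate in layer $0$, the network *abstains* and $h(x)=0$. Otherwise $h(x)$ is the value of the first gate in the last layer.

We take $\operatorname{sign}0=1$. The *width product* and the *approximation curve* are

$$\Pi(h)=\frac d\gamma\prod_{l=0}^\ell(m_l+\ell),\qquad A(W)=\inf_{\Pi(h)\le W}\mu(h(x)\ne y).$$

## 4 Main Results

We first bound the divergence needed to represent a classifier. We then show that a network of small divergence is close to a threshold network with a small width product. Together these facts give the learning curve. Proofs are in Appendix C.

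### 4.1 KL divergence needed to represent a classifier

**Lemma 4.1 (Memorization).** *Under Assumptions 3.1 and 3.2, some network with $K\le C\log n$ interpolates the sample. Hence every $\lambda$-optimal network, for any $\lambda\ge0$, has $K\le C\log n$.*

**Lemma 4.2 (Simulation).** *Under the same assumptions, let $h$ have $\Pi(h)\le n$ and at most $D-d$ gates. There is a network with $|f|\le2$ and*

$$K\le C\big(\log\Pi(h)+\log^{2/3}n\big)$$

*that equals $h$ at every sample point where $h$ does not abstain.*

### 4.2 Compression and Rademacher complexity

In this subsection, $R\ge1$, $0<\varepsilon\le\frac12$ and $T=R+\log(d/\varepsilon)$. The depth $L$ and hidden dimension $D$ are arbitrary.

**Theorem 4.3 (Compression).** *Take a network with $K\le R$ and any distribution $\mu'$ on the sphere. There is a threshold network $h$, some of whose gates give the binary digits of a number $\tilde f(x)$, such that:*

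1. *$\mathbb E_{\mu'}(f-\tilde f)^2\le\varepsilon^2$;*
2. *$h$ abstains with $\mu'$-probability at most $\varepsilon$, and otherwise equals $\operatorname{sign}\tilde f$;*
3. *$\log\Pi(h)\le CT\log T$.*

*The function $\tilde f$ belongs to a family that depends only on $(d,R,\varepsilon)$ and has at most $\exp(e^{CT})$ members.*

**Lemma 4.4 (Uniform convergence).** *With probability at least $1-1/n$, every network with $K\le R$ satisfies*

$$\mathcal E(f)\le2\widehat{\mathcal L}(f)+CR\left(\varepsilon+\frac{e^{CT}+\sqrt{\log n}}{\sqrt n}\right).$$

**Remark:** The exponential dependence on $R$ is necessary. By Lemma 4.1, the class $\{K\le R\}$ shatters $e^{cR}$ points for large $R$.

### 4.3 The learning curve

**Theorem 4.5 (Generalization).** *Suppose Assumption 3.2 holds. On samples satisfying Assumption 3.1, the following are true.*

*(a) For every $\lambda\ge0$, every $\lambda$-optimal network satisfies*

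$$\mathcal E(f)\ge A\big(n^{C\log\log n}\big)-3/n .$$

*(b) Outside an event of probability $1/n$, the following holds for every $h$ with $\Pi(h)\le n^c$ and at most $D-d$ gates. Let $\hat e$ be the fraction of the sample that $h$ gets wrong. For every $\lambda\ge C\hat e/\log n$, every $\lambda$-optimal network satisfies*

$$\mathcal E(f)\le C(\lambda\log n+n^{-c}).$$

*In particular, suppose $D\ge d+n^c$ and $A(n^c)<\infty$, and take $\lambda=C(A(n^c)+n^{-1/4})/\log n$. Outside an event of probability $2/n$,*

$$A\big(n^{C\log\log n}\big)-3/n\ \le\ \mathcal E(f)\ \le\ C\big(A(n^c)+n^{-c}\big).$$

**Remark:** Part (a) also holds with $\mathcal E(f)$ replaced by the margin error $\mu(yf(x)\le1/n)$, so it is not an artifact of the square loss. It limits how much depth the learner can use. Any task learned from $n$ samples has an approximate teacher with only $O(\log n\log\log n/\log m)$ layers of width at least $m$.

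**Corollary 4.6.** *In the setting of Theorem 4.5:*

*(i) (Constant depth.) Suppose $y=h(x)$ almost surely, where $h$ has depth $\ell$, widths at most $m\ge d$, resolution at least $1/m$, and at most $D-d$ gates. Let $0<\varepsilon\le1$ and $n\ge(m+\ell)^{C\ell}\varepsilon^{-C}$. Outside an event of probability $1/n$, every $\lambda$-optimal network with $0\le\lambda\le c\varepsilon/\log n$ has $\mathcal E(f)\le\varepsilon$.*

*(ii) (Parities.) Let $x$ be uniform on the cube, let $y$ be the parity of any nonempty set of coordinates, and let $D\ge4d$. Then (i) applies with $\ell=2$ and $m=d$. Every $\lambda$-optimal network with $\mathcal E(f)\le\frac12$ satisfies*

$$\frac{\log d}{6\alpha}-C(1+\log\log n)\le K_\nu\le C\log n .$$

*(iii) (Deep narrow teachers.) Let $x=(\cos\varphi,\sin\varphi)$ with $\varphi$ uniform, and let $y=\operatorname{sign}\sin(2^k\varphi)$. This label is computed by $k$ complex squarings. With probability at least $1-1/n$, every $\lambda$-optimal network, for any $\lambda\ge0$, has $\mathcal E(f)\ge1-n^C2^{-k}$.*

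**Remark:** For polynomial $n$, part (ii) gives $K_\nu=\Theta(\log d)$. This answers the question of Chen et al. for minimizers. Kernel methods need exponentially many samples to learn all parities (Kamath et al., 2020).

### 4.4 Trained networks

**Proposition 4.7 (Equilibrium).** *Fix the sample, $D$, a finite $L$, and $\lambda,\eta>0$. With $\pi_M$-probability tending to one as $M\to\infty$, the function $f_\Theta$ is uniformly within $\eta$, on the sphere, of the function computed by a minimizer of $F_\lambda$.*

Theorem 4.5 therefore describes wide ResNets trained to equilibrium. The other order of limits behaves differently.

**Theorem 4.8 (Separation).** *Let $d$ be even and $n\ge\max(d,3)$. Identify the cube with pairs $(p,q)$ of vectors in $\{0,1\}^{d/2}$. Let $x$ be uniform and $y=(-1)^{p\cdot q}$. Put*

$$\rho=\sqrt D\left(2^{-d/20}+\sqrt{(d+\log n)/n}\right).$$

*(i) Under Assumption 3.2 with $D\ge4d$, Corollary 4.6(i) applies with $\ell=3$ and $m=d$.*

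*(ii) If the encoder is removed, every $\lambda$-optimal two-layer network has $\mathcal E(f)\ge1-Cn^22^{-d/20}$.*

*(iii) With probability at least $1-1/n$, the mean-field dynamics satisfies $\mathcal E(f_t)\ge1-C\rho^{1/3}$ for all $t\ge0$ if $\lambda\ge C\rho^{1/3}$. If $\lambda=0$, the same bound holds for $t\le c\rho^{-1/3}$.*

**Remark:** Take $D=4d$, $n=d^a$ for a large constant $a$, and $\lambda=n^{-1/10}$. As $d\to\infty$, the minimizers of $F_\lambda$ have error tending to $0$. The mean-field dynamics of the same objective has error at least $1-o(1)$, uniformly in time. Global convergence of the mean-field Langevin dynamics thus does not extend from two-layer networks to ResNets.

## 5 Conclusion

A deep mean-field ResNet can memorize $n$ points at divergence $O(\log n)$. Its minimizers generalize when the task has a cheaper representation, and the cost of that representation is nearly the logarithm of a width product.

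Our bounds leave a factor $\log\log n$ in the exponent, and we have not optimized the constants. We also do not characterize the tasks that the mean-field dynamics learns. By Theorem 4.8, the width product alone cannot do so.

## References

- Barboni, Peyré, Vialard (2024). Understanding the training of infinitely deep and wide ResNets with conditional optimal transport. arXiv:2403.12887.
- Barron (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*.
- Boix-Adsera (2025). On the inductive bias of infinite-depth ResNets and the bottleneck rank. arXiv:2501.19149.
- Chaintron, Chizat, Maass (2026). Infinite ResNets are Gaussian Mean ODEs. arXiv:2610.41514.
- Chandra, Stockmeyer, Vishkin (1984). Constant depth reducibility. *SIAM J. Comput.*
- Chen, Liu, Lu, Chrysos, Cevher (2024). Generalization of scaled deep ResNets in the mean-field regime. *ICLR*.
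- Chizat (2022). Mean-field Langevin dynamics: exponential convergence and annealing. *TMLR*.
- Daudin, Delarue (2025). Genericity of Polyak–Łojasiewicz inequalities for entropic mean-field neural ODEs. arXiv:2507.08486.
- Ding, Chen, Li, Wright (2022). Overparameterization of deep ResNet: zero loss and mean-field analysis. *JMLR*.
- E, Hutzenthaler, Jentzen, Kruse (2021). Multilevel Picard iterations for solving smooth semilinear parabolic heat equations. *Partial Differ. Equ. Appl.*
- E, Ma, Wu (2019). The generalization error of the minimum-norm solutions for over-parameterized neural networks. arXiv:1912.06987.
- Hajnal, Maass, Pudlák, Szegedy, Turán (1993). Threshold circuits of bounded depth. *JCSS*.
- He, Zhang, Ren, Sun (2016). Deep residual learning for image recognition. *CVPR*.
- Hesse, Allender, Barrington (2002). Uniform constant-depth threshold circuits for division and iterated multiplication. *JCSS*.
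- Jabir, Šiška, Szpruch (2019). Mean-field neural ODEs via relaxed optimal control. arXiv:1912.05475.
- Jacot (2025). Deep learning as a convex paradigm of computation: minimizing circuit size with ResNets. arXiv:2511.20888.
- Kamath, Montasser, Srebro (2020). Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*.
- Lu, Ma, Lu, Lu, Ying (2020). A mean-field analysis of deep ResNet and beyond. *ICML*.
- Malach, Yehudai, Shalev-Shwartz, Shamir (2021). The connection between approximation, depth separation and learnability in neural networks. *COLT*.
- Marion (2023). Generalization bounds for neural ordinary differential equations and deep residual networks. arXiv:2305.06648.
- Musat (2026). Minimum neural weight norm = Kolmogorov complexity. arXiv:2605.10878.
- Neyshabur, Tomioka, Srebro (2015). Norm-based capacity control in neural networks. *COLT*.
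- Nitanda, Wu, Suzuki (2022). Convex analysis of the mean field Langevin dynamics. *AISTATS*.
- Parkinson, Ongie, Willett, Shamir, Srebro (2024). Depth separation in norm-bounded infinite-width neural networks. arXiv:2402.08808.
- Suzuki, Wu, Oko, Nitanda (2023). Feature learning via mean-field Langevin dynamics: classifying sparse parities and beyond. *NeurIPS*.
- Talagrand (1996). Transportation cost for Gaussian and other product measures. *GAFA*.
- Wang, Wang, Wu (2010). Sanov's theorem in the Wasserstein distance: a necessary and sufficient condition. *Stat. Probab. Lett.*
- Zhou, Xu, Gu (2018). Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*.
- Ziyin, Li, Meng (2022). Exact solutions of a deep linear network. *NeurIPS*.

## A Overview of Appendix

- **Appendix B** lists the cited facts, bounds the forward pass, and builds the components of our constructions.
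- **Appendix C** proves the results of Section 4 in order.

## B Useful Estimations

### B.1 Useful lemmas

Besides textbook Rademacher, VC and large-deviation results, we use four facts.

**(F1)** Every law $\pi$ on Euclidean space satisfies $\mathcal W_2^2(\pi,\mathcal N(0,I))\le2\mathrm{KL}(\pi)$ (Talagrand, 1996).

**(F2)** Sums and products of $N$ integers of $p$ bits, and quotients of such integers, have constant-depth threshold circuits of size $(Np)^{O(1)}$ with weights in $\{-1,0,1\}$ (Chandra et al., 1984; Hesse et al., 2002).

Consequently, $\tanh t$ for an $O(p)$-bit argument can be computed to $p$ binary places in constant depth and size $p^{O(1)}$. For $|t|>p$, return $\operatorname{sign}t$. Otherwise return $\operatorname{sign}(t)(E-1)/(E+1)$, where $E$ is a Taylor polynomial of $e^{2|t|}$ of degree $O(p)$.

**(F3)** The empirical measure of $M$ independent standard Gaussians satisfies a large deviation principle in $\mathcal W_1$, with speed $M$ and good rate function $\mathrm{KL}$ (Wang et al., 2010).

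**(F4)** The entries of any submatrix of an $N\times N$ Hadamard matrix sum to at most $N^{3/2}$ in absolute value (Lindsey's lemma; see Hajnal et al., 1993).

### B.2 Prior estimation of the ODE

**Lemma B.1.** *Let $(u,w,b)$ have a law with divergence $\kappa$, and put $\bar u=\mathbb E[u\mid w,b]$. For every unit vector $e$,*

$$\mathbb E|\bar u|^2\le2\kappa,\qquad \max\{\mathbb E(w\cdot e)^2,\mathbb Eb^2\}\le(1+\sqrt{2\kappa})^2\le4(1+\kappa).$$

*The field $v(z)=\mathbb E[\bar u\,\sigma(w\cdot z+b)]$ satisfies $|v|\le\sqrt{2\kappa}$ and $\operatorname{Lip}v\le3(1+\kappa)$.*

*Proof.* The chain rule and (F1) give $\kappa\ge\mathbb E\,\mathrm{KL}(\mathrm{law}(u\mid w,b))\ge\frac12\mathbb E|\bar u|^2$. The bounds on $w$ and $b$ follow from (F1). By Cauchy–Schwarz, $|v|\le\sqrt{2\kappa}$ and $\operatorname{Lip}v\le\sqrt{2\kappa}(1+\sqrt{2\kappa})\le3(1+\kappa)$. ∎

The forward pass is therefore well defined when $K<\infty$. Grönwall's inequality gives, on all of $\mathbb R^D$,

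$$|f|\le\beta\sqrt{2K},\qquad \operatorname{Lip}f\le3\beta(1+K)e^{3\alpha(1+K_\nu)}.\tag{1}$$

### B.3 Building blocks

For a standard normal $\zeta$, put $S(t,z)=\mathbb E\,\sigma(t+\zeta\sqrt{1+|z|^2})$. This function is odd and increasing in $t$. Splitting according to whether the noise exceeds $-t/2$ gives

$$1-S(t,z)\le2e^{-t}+2\exp\left(-\frac{t^2}{8(1+|z|^2)}\right),\qquad t\ge0.\tag{2}$$

A *stage* is a depth interval $I$, consisting of whole layers, on which $\nu^s$ is constant. Its *cost* is its contribution to $K$.

**Lemma B.2 (One stage).** *Take unit vectors $e_j$, amplitudes $a_j>0$, and pairs $(w_j,b_j)$ of norm at most $G_j>0$. There is a stage on $I$ with*

$$\alpha|I|\,v(z)=\sum_ja_je_jS(w_j\cdot z+b_j,z),\qquad \text{cost}\le\frac1\alpha\sum_ja_jG_j+\frac{(\sum_ja_j)^2}{\alpha^2|I|}.$$

*The same holds for the head, with $|I|=1$, $e_j=\pm1$, and $\beta$ in place of $\alpha$.*

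*Proof.* Put $a=\sum_j a_j$, $p_j=\min\{a_j/a,\ a_j/(\alpha|I|G_j)\}$ and $u_j=a_je_j/(\alpha|I|p_j)$. Give mass $p_j$ to the Gaussian with mean $(u_j,w_j,b_j)$ and identity covariance. Give the remaining mass to the standard Gaussian. This law has the stated field.

By convexity, its divergence is at most $\frac12\sum_j p_j(|u_j|^2+G_j^2)$. The cost bound follows from

$$|I|p_jG_j^2\le\frac{a_jG_j}\alpha,\qquad |I|p_j|u_j|^2=\max\left\{\frac{a_ja}{\alpha^2|I|},\frac{a_jG_j}\alpha\right\}.\qquad∎$$

A stage moves the state by at most $\sum_j a_j$. We divide the depth into three *parts* of length at least $\frac14$. By Assumption 3.2, a part can hold $J$ stages of length at least $1/(8J)$, for each of the values $J=O(\log n)$ used below. Unused layers are standard Gaussian, so they have zero field and zero cost.

**Detectors.** Remove repeated sample points. Suppose the remaining inner products are at most $1-\Delta$, where $0<\Delta\le1$. For $a\ge1$, put $G=Can/\Delta$ and

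$$\phi_i(z)=\tfrac12S\big(G(x_i\cdot z-1+\Delta/2),z\big)+\tfrac12S(G\Delta/2,z).$$

Each $\phi_i$ uses two neurons of amplitude $\frac12$ and norm at most $2G$. If $|z|\le5a$ and the first $d$ coordinates of $z$ equal $x_j$, then (2) gives

$$|\phi_i(z)-\mathbf 1_{i=j}|\le1/(4n).\tag{3}$$

At one such point for each $j$, the matrix of the $\phi_i$ is within $\frac14$ of the identity in the $\ell_\infty$ operator norm. Any values bounded by $\eta$ can therefore be matched exactly by $\sum_i c_i\phi_i$ with $|c_i|\le2\eta$.

**Lemma B.3 (Amplifier).** *Suppose Assumptions 3.1 and 3.2 hold. Let $X$ be a set of sample points with signs $h(x)$. Let $e\perp\mathbb R^d$ be a unit vector, and let $n^{-C}\le\delta\le\frac12$. Suppose the first part leaves the first $d$ coordinates unchanged and ends with*

$$|Z|\le2,\qquad h(x)\,e\cdot Z\ge\delta\qquad(x\in X).$$

*Then the network can be completed so that $f=h$ on $X$ and $|f|\le2$, at additional cost $C(\log(1/\delta)+\log^{2/3}n)$.*

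*Proof.* In the second part, use $J=\lceil\log_2(1/\delta)\rceil$ stages. Stage $j$ writes along $e$ with amplitude $a_j=2^{j-J}$, and has $(w,b)=(Ce/a_j,0)$. Since $\sum_j a_j\le2$, we have $|Z|\le4$ throughout.

Suppose $h\,e\cdot Z\ge a_j/2$ at the start of stage $j$, as is true for $j=1$. This quantity does not decrease during the stage. By (2), $hS\ge\frac12$, so the stage ends with $h\,e\cdot Z\ge a_j$. The second part thus ends with $h\,e\cdot Z\ge1$. By Lemma B.2, it costs at most $CJ$.

Put $\Delta=n^{-10}$, $Q=2\log(2n/\Delta)$ and $a=Q^{1/3}$. In the third part, write along $e$ with amplitude $a$ and $(w,b)=(Cae,0)$. This costs at most $Ca^2$ and ends with $|Z|\le5a$ and $h\,e\cdot Z\ge a/2$.

Give the head a neuron of amplitude $1$ with $(w,b)=(Ca^2e,0)$. By (2), its output is within $e^{-Q}$ of $h$ on $X$. Remove the remaining error with detectors, using coefficients $|c_i|\le2e^{-Q}$.

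The total amplitude of the head is at most $1+2ne^{-Q}\le2$. Its sum of amplitudes times norms is at most $Ca^2+Can^2e^{-Q}/\Delta\le Ca^2$. It therefore costs at most $Ca^2\le C\log^{2/3}n$. ∎

## C Main Results

### C.1 Estimation of the KL divergence

**Proof of Lemma 4.1.** Use detectors with $a=1$ and $\Delta=n^{-10}$. In the first part, use one stage that writes $(nG)^{-1}\sum_iy_i\phi_i$ into coordinate $d+1$. Its total amplitude is at most $1$, and its cost is at most $C$. By (3), it ends with $y_jZ_{d+1}\ge1/(2nG)$ on input $x_j$. Apply Lemma B.3.

Comparing a $\lambda$-optimal network with this interpolant gives the second claim. ∎

**Proof of Lemma 4.2.** Assign a padded coordinate to each gate. In the first part, use one stage for each layer of $h$. Define

$$\eta_l=\frac1{4(\ell+1)m_l},\qquad t_l=\frac C{\eta_l},\qquad a_l=\frac1{m_lt_lW_l},$$

where $W_0=1/\gamma$ and $W_{l+1}=W_l+m_l/a_l$. Choose $C\ge1$ so that $1-S(t_l,z)\le\eta_l$ for $|z|\le2$.

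Each gate of layer $l$ gets one neuron, which writes into that gate's coordinate with amplitude $a_l$. Since $\sum_l m_la_l\le1$, we have $|Z|\le2$. For layer $0$, take $(w,b)=t_0(\xi,\theta)/\gamma$. For a later layer, take

$$(w,b)=4t_l\Big(\sum_j\epsilon_je_j/a_{l(j)},\ \theta\Big),$$

where gate $j$ lies in layer $l(j)$ and has coordinate vector $e_j$. We may assume $|\theta|\le\sum_{k<l}m_k+\frac12$. In both cases $|(w,b)|\le12t_lW_l$, so each stage costs at most $C$.

Fix an input on which $h$ does not abstain. We claim that, after stage $l$, the coordinate of each gate $g$ in layer $l$ equals $a_l\hat g$, with $|\hat g-g|\le\eta_l$.

In layer $0$, the preactivation has the correct sign and modulus at least $t_0$. In layer $l\ge1$, the earlier errors sum to at most $\frac14$, while $|\theta+\sum_j\epsilon_jg_j|\ge\frac12$. The preactivation again has the correct sign and modulus at least $t_l$. This proves the claim by induction.

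Finally, $W_{l+1}=W_l(1+m_l^2t_l)$, so $1/a_\ell\le W_{\ell+1}\le\Pi(h)^C$. Also $\ell+1\le\log_2\Pi(h)$. Apply Lemma B.3 with $\delta=a_\ell/2$. ∎

### C.2 Compression

**Proof of Theorem 4.3.** Let $J=\lceil C_1T\rceil$ and $H=2^J$, where $C_1$ is a large constant. Write

$$\kappa_r=\mathrm{KL}(\nu^r),\qquad \Lambda(s)=\int_0^s(1+\kappa_r)\,dr\le1+R.$$

*Step 1: quantization and truncation.* Choose an offset $o\in\{0,H^{-2},\dots,(H-1)H^{-2}\}$. Layer $0$ compares each coordinate of $x$ with each point of $(o+H^{-1}\mathbb Z)\cap[-2,2]$. Set $\gamma=H^{-2}/2$.

A given coordinate causes abstention for at most one offset. Hence some offset has abstention probability at most $d/H\le\varepsilon$. Rounding down to this grid gives a vector $\tilde x$ that is an affine function of the gates. By (1), $|f(\tilde x)-f(x)|\le e^{CR}\sqrt d/H$.

In every layer and in the head, replace $u$ by $\bar u\mathbf 1_{|\bar u|\le H}$. We call the result $\bar u$ again. A field of divergence $\kappa$ changes uniformly by at most $2\kappa/H$, and the bounds in Lemma B.1 remain valid. By Grönwall's inequality, $f$ changes by at most $e^{CR}/H$.

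Until Step 5, fix $x$ and let $Z$ be the trajectory of $\tilde x$ under the truncated fields.

*Step 2: a contraction and its random approximation.* Let $P$ be the law of $\omega=(r,w,b)$, with $r$ uniform and $(w,b)$ drawn from $\nu^r$. Put

$$U=\mathbb E_P(1+|\bar u|^2)\in[1,3R],\qquad dq=U^{-1}(1+|\bar u|^2)\,dP.$$

For a path $z:[0,1]\to\mathbb R^D$, define

$$\psi_\omega(z)(s)=\alpha U\,\mathbf 1_{r<s}\,\frac{\bar u}{1+|\bar u|^2}\,\sigma(w\cdot z([r])+b),\qquad \Psi=\mathbb E_q\psi_\omega .$$

Then $Z=\tilde x+\Psi(Z)$. For random paths, use the norm

$$\|z\|=\sup_se^{-12\alpha\Lambda(s)}\big(\mathbb E|z(s)|^2\big)^{1/2}.$$

Since $\operatorname{Lip}v_r\le3\Lambda'(r)$ and $\Lambda([r])\le\Lambda(r)$, Minkowski's inequality gives

$$\|\Psi(z)-\Psi(z')\|\le\tfrac14\|z-z'\|.\tag{4}$$

For fixed paths, $\mathbb E_q|\psi_\omega(z)(s)|^2\le\alpha^2U$. Lemma B.1 also gives

$$\mathbb E_q|\psi_\omega(z)(s)-\psi_\omega(z')(s)|^2\le4\alpha^2U\int_0^s\Lambda'(r)\,|z([r])-z'([r])|^2\,dr.$$

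Let $\widehat\Psi$ be the average of $m$ independent copies of $\psi_\omega$, drawn independently of $(z,z')$. With $V=3R(1+\alpha)^2$, we obtain

$$\|(\widehat\Psi-\Psi)(z)\|\le\sqrt{V/m},$$

$$\|(\widehat\Psi-\Psi)(z)-(\widehat\Psi-\Psi)(z')\|\le\sqrt{V/m}\,\|z-z'\|.\tag{5}$$

*Step 3: multilevel iteration.* For $t\ge1$, let $k(t)$ be the largest power of two dividing $t$, and put $t'=t-k(t)$. Set $k(0)=J$. For $0\le t<J$, let $\Psi_t$ be independent averages over batches of size

$$M_t=\lceil V2^{6k(t)+8}\rceil .$$

Starting from $z_0\equiv\tilde x$, define

$$Y_0=\Psi_0(z_0),\qquad Y_t=Y_{t'}+\Psi_t(z_t)-\Psi_t(z_{t'}),\qquad z_{t+1}=\tilde x+Y_t .$$

Large batches are used rarely. Each power $2^i$ occurs as $k(t)$ at most $J/2^i$ times among $1\le t<J$. Thus

$$\sum_{t<J}\log M_t\le CJ\log J.\tag{6}$$

With $B=1+\alpha\sqrt{2R}$, we claim that

$$\|z_t-Z\|\le B2^{-t}.\tag{7}$$

For $t=0$, this follows from Lemma B.1. Suppose it holds up to time $t$. Unrolling the definition gives

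$$Y_t-\Psi(z_t)=(\Psi_0-\Psi)(z_0)+\sum_j\big[(\Psi_j-\Psi)(z_j)-(\Psi_j-\Psi)(z_{j'})\big],$$

where $j$ runs over the nonzero members of the chain $t,t',t'',\dots$.

This chain clears the binary digits of $t$ from lowest to highest. Its values $k(j)$ are therefore distinct, and $t<j'+2k(j)$. The induction hypothesis gives

$$\|z_j-z_{j'}\|\le2B2^{-j'}\le2B2^{-t+2k(j)}.$$

Both paths depend only on batches before $j$. By (5), term $j$ has norm at most $\frac18B2^{-t}2^{-k(j)}$. These terms sum to at most $\frac18B2^{-t}$. The first term has norm at most $2^{-3J-4}\le\frac18B2^{-t}$.

Together with (4), this gives

$$\|z_{t+1}-Z\|\le\tfrac14B2^{-t}+\tfrac14B2^{-t},$$

which proves (7).

*Step 4: the head.* Sample $4^J$ head neurons with the same importance weights as in Step 2, and evaluate them at $z_J(1)$. Call the result $f^\sharp(x)$. Its sampling variance is at most $3\beta^2R4^{-J}$. By (7), Lemma B.1 and Step 1,

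$$\big(\mathbb E(f^\sharp(x)-f(x))^2\big)^{1/2}\le e^{CR}\sqrt d\,2^{-J}\le\varepsilon/4$$

when $C_1$ is large.

*Step 5: a finite tanh network.* Use the same batches for all inputs. By Fubini's theorem and Markov's inequality, $\|f^\sharp-f\|_{L^2(\mu')}\le\varepsilon/2$ with probability at least $\frac34$.

The function $f^\sharp$ is a feedforward network with skip connections. Batch $t$ gives a layer of at most $2M_t$ units, namely

$$\sigma(w\cdot z_t([r])+b)\quad\text{and}\quad\sigma(w\cdot z_{t'}([r])+b).$$

Their arguments are affine functions of earlier units and the input gates.

Each incoming weight or bias has the form $w\cdot e$ or $b+w\cdot e$. Here $|e|\le e^{CJ}$, and $e$ depends only on $r$ and on earlier batches. Since $dq/dP\le1+H^2$, Lemma B.1 bounds its second moment by $e^{CJ}$. The same argument applies to the head, whose output weights are at most $3\beta R$.

There are at most $e^{CJ}$ weights. By Markov's inequality, they are all bounded by $e^{CJ}$ with probability at least $\frac34$. Fix a realization with both properties.

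Including the input gates and the output, this network has $J+3$ layers. By (6), their sizes $N_i$ satisfy

$$N_i\le e^{CJ},\qquad \sum_i\log N_i\le CJ\log J.\tag{8}$$

*Step 6: threshold gates.* Round all weights, and evaluate $\sigma$, to $p=CJ^2$ binary places. Errors grow by a factor of at most $e^{CJ}$ per layer. The resulting output $\tilde f$ is therefore within $\varepsilon/2$ of $f^\sharp$. Every number involved has $O(p)$ bits.

A narrow layer can read from a wide one, so the sums must be scheduled carefully. For layers $j<k$, let $\Sigma_{jk}$ be the vector of contributions of layer $j$ to the preactivations of layer $k$. Assign $\Sigma_{jk}$ to an index $i\in[j,k]$ that maximizes $N_i$.

Process the indices $i$ in order. Round $i$ has three steps:

1. Compute the vectors $\Sigma_{ji}$ assigned to $i$.
2. Add all the $\Sigma_{ji}$ and the biases, and evaluate the units of layer $i$.
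3. Compute the vectors $\Sigma_{jk}$ with $k>i$ that are assigned to $i$.

Every operand is available when it is needed. Round $i$ handles at most $(J+3)^2$ pairs, each with $N_j,N_k\le N_i$. By (F2), it uses a constant number of layers and at most $(JN_i)^C$ gates.

Append a gate for the sign of $\tilde f$. The total depth is $O(J)$, and (8) gives

$$\log\Pi(h)\le\log(d/\gamma)+C\sum_i\log(JN_i)\le CT\log T.$$

Finally, $\tilde f$ is determined by the offset, a circuit with at most $s=e^{CT}$ gates, and the positions of its output digits. There are at most $\exp(Cs^2)$ such choices. ∎

### C.3 Rademacher complexity and generalization

**Proof of Lemma 4.4.** By (1), $|f|\le B:=\beta\sqrt{2R}$. Apply Theorem 4.3 to the empirical distribution, and clip $\tilde f$ to $[-B,B]$. Massart's lemma bounds the empirical Rademacher complexity of $\{f:K\le R\}$ by $\varepsilon+Be^{CT}/\sqrt n$.

The squared error is $2(B+1)$-Lipschitz and bounded by $(B+1)^2$. The contraction inequality and the standard Rademacher bound finish the proof. ∎

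**Proof of Theorem 4.5.** (a) By Lemma 4.1, we may apply Theorem 4.3 to the input marginal of $\mu$, with $R=C\log n$ and $\varepsilon=n^{-2}$. The resulting network has $\Pi(h)\le n^{C\log\log n}$.

It can be wrong only if it abstains, or $|f-\tilde f|\ge1/n$, or $yf\le1/n$. Each of the first two events has probability at most $n^{-2}$. Hence

$$\mu(yf\le1/n)\ge A(n^{C\log\log n})-2n^{-2}.$$

The claim follows from $\mathcal E(f)\ge(1-1/n)^2\mu(yf\le1/n)$.

(b) By Lemma 4.1 and (1), $\mathcal E(f)\le C\log n$. We may therefore assume that $n$ exceeds any fixed constant.

Choose a small constant $\delta>0$, and then $c\le\delta/2$. If an admissible $h$ exists, then $d\le n^c$. Apply Lemma 4.4 with $R=\delta\log n$ and $\varepsilon=n^{-\delta}$, so that $T\le3\delta\log n$. For small enough $\delta$,

$$\mathcal E(f)\le2\widehat{\mathcal L}(f)+Cn^{-\delta/2}\qquad\text{whenever }K\le\delta\log n.\tag{9}$$

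For small enough $c$, the network of Lemma 4.2 has $K+1\le\frac\delta2\log n$ and $\widehat{\mathcal L}\le5\hat e$. If $\lambda>0$ and $\lambda\ge10\hat e/(\delta\log n)$, every $\lambda$-optimal network therefore has

$$\widehat{\mathcal L}+\lambda K\le\lambda\delta\log n.$$

Now apply (9). If $\lambda=0$, then $\hat e=0$ and the comparison network interpolates the sample, so (9) again applies.

For the last statement, fix $h$ whose error is within $n^{-1/4}$ of $A(n^c)$. It has at most $\Pi(h)\le n^c$ gates. By Hoeffding's inequality, $\hat e\le A(n^c)+2n^{-1/4}$ outside an event of probability $1/n$. ∎

**Proof of Corollary 4.6.** (i) We have $\Pi(h)\le(m+\ell)^{4\ell}$ and $\hat e=0$. Apply Theorem 4.5(b).

(ii) Layer $0$ reads the $d$ bits with resolution $d^{-1/2}$. For a parity of $k$ bits, layer $1$ tests, for each $j\le k$, whether at least $j$ of these bits are positive. The alternating sum of these gates takes two values according to the parity, so one more gate computes $y$.

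Suppose $\mathcal E(f)\le\frac12$, and pair the inputs by flipping one relevant bit. Some pair has total squared error at most $1$. On this pair, $|f(x)-f(x')|\ge2-\sqrt2$ and $|x-x'|=2/\sqrt d$. Thus $\operatorname{Lip}f\ge\sqrt d/4$. Combine this with (1) and Lemma 4.1.

(iii) With probability at least $1-1/n$, all angular distances in the sample exceed $n^{-3}$, so Assumption 3.1 holds. Lemma 4.1 and (1) then give $\operatorname{Lip}f\le n^C$.

Rotation by $\pi2^{-k}$ flips the label. Hence $2\mathbb E[yf]\le\pi2^{-k}\operatorname{Lip}f$. Conclude with $\mathcal E(f)\ge1-2\mathbb E[yf]$. ∎

### C.4 Trained networks

**Proof of Proposition 4.7.** Under the Gaussian prior, the $L+1$ empirical measures are independent. By (F3), they satisfy a large deviation principle in the product $\mathcal W_1$ topology, with speed $N=LM$ and good rate function $K$.

Since $|u\sigma|\le|u|$, the integral $\int u\,\sigma(w\cdot z+b)\,d\pi$ is jointly continuous in $z$ and in $\pi$ for $\mathcal W_1$. The function $f$, in the uniform norm on the sphere, thus depends continuously on the measures. So does $\widehat{\mathcal L}\ge0$.

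By Varadhan's lemma, $\pi_M$ satisfies a large deviation principle with good rate function $(F_\lambda-\min F_\lambda)/\lambda$. Every open neighborhood of the set of minimizers therefore has probability tending to one. ∎

The proof of Theorem 4.8 needs two lemmas, both in the setting of that theorem. We write $\widehat{\mathbb E}$ for the sample average.

**Lemma C.1.** *Let $g(x)=\sigma'(w\cdot x+b)\,\sigma(w'\cdot x+b')$. Then $|\mathbb E[yg]|\le C2^{-d/20}$. With probability at least $1-1/n$, all such $g$ satisfy $|\widehat{\mathbb E}[yg]|\le C\rho/\sqrt D$.*

*Proof.* Both $\sigma$ and $\sigma'$ have bounded variation. It therefore suffices to treat the indicator of an intersection of two halfspaces.

The labels form a Hadamard matrix of order $N=2^{d/2}$. Choose a power of two $k\in(N^{1/10}/2,N^{1/10}]$. For one halfspace, sort the rows and the columns by their contributions to its linear form, and divide each into $k$ equal groups. The indicator is nonconstant on at most one block in each diagonal. These blocks have total measure at most $2/k$.

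The common refinement for two halfspaces has at most $k^4$ rectangles. By (F4), the correlation is at most

$$4/k+k^4N^{-1/2}\le9N^{-1/10}.$$

Intersections of two halfspaces have VC dimension $O(d)$, which gives the empirical bound. ∎

**Lemma C.2.** *Let $r_s$ and $r_\tau$ be the $\mathcal W_2$ distances of $\nu^s$ and $\tau$ from the standard Gaussian. Suppose $r^2:=r_\tau^2+\int_0^1r_s^2\,ds\le1$. On the event of Lemma C.1,*

$$\sup_{|x|=1}|f(x)|\le Cr,\qquad \widehat{\mathcal L}\ge\tfrac12-C_2(\rho+r^3).$$

*Proof.* In each layer, take an optimal coupling $(u,w,b)=(u_0,w_0,b_0)+\delta$ with a standard Gaussian. The vector $u_0$ is centered and independent of $(w_0,b_0)$. For a unit vector $e$ and a function $\psi$, it follows that

$$\mathbb E[(e\cdot u)\psi(w,b)]=\mathbb E[(e\cdot\delta_u)\psi(w,b)]+\mathbb E\big[(e\cdot u_0)(\psi(w,b)-\psi(w_0,b_0))\big].\tag{10}$$

Taking $\psi=\sigma(w\cdot z+b)$ gives $|v_s(z)|\le r_s(2+|z|)$. Hence $|Z(s)-x|\le Cr$.

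Taking $\psi=\sigma'(w\cdot z+b)\,w\cdot e'$, with $|e'|=1$, shows that $v_s$ is $C(r_s+r_s^2)$-Lipschitz on a ball of constant radius. In the same way, the head function $\mathsf H$ has size and Lipschitz constant at most $Cr$ on that ball. This proves the first claim.

Put $V=\alpha\int_0^1v_s(x)\,ds$. These bounds give

$$|V|\le Cr,\qquad Z(1)=x+V+O(r^2),\qquad f(x)=\mathsf H(x+V)+O(r^3).$$

Let $\chi(t,h)=\sigma(t+h)-\sigma(t)-\sigma'(t)h$. Then $|\chi|+|\partial_t\chi|\le Ch^2$ and $|\partial_h\chi|\le C\min(1,|h|)$. Apply (10) to the head with $\psi=\chi(w\cdot x+b,w\cdot V)$. Writing $h_0=w_0\cdot V$ and $h_1=\delta_w\cdot V$, we have

$$|\psi(w,b)|\le C(h_0^2+|h_1|),$$

$$|\psi(w,b)-\psi(w_0,b_0)|\le C\big(|\delta|h_0^2+|h_0h_1|+|h_1|^{3/2}\big).$$

Here $h_0$ is Gaussian with standard deviation at most $Cr$, and $\|h_1\|_{L^2}\le Cr^2$. By Hölder's inequality, both terms of (10) are $O(r^3)$. Therefore

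$$f(x)=\mathsf H(x)+\nabla\mathsf H(x)\cdot V+O(r^3).$$

The first two terms are signed mixtures of the functions in Lemma C.1. Let $(u,w,b)\sim\tau$ and $(u',w',b')\sim\nu^s$ be independent. The total weight of these mixtures is at most

$$\beta\,\mathbb E|u|+\alpha\beta\int_0^1\mathbb E\big[|u|\,|w\cdot u'|\big]\,ds\le C\sqrt D.$$

Hence $|\widehat{\mathbb E}[yf]|\le C_2(\rho+r^3)$. Conclude with $\widehat{\mathcal L}\ge\frac12-\widehat{\mathbb E}[yf]$. ∎

**Proof of Theorem 4.8.** (i) Read the bits, compute the $d/2$ products $p_iq_i$, and apply the parity circuit of Corollary 4.6. This uses $2d+1$ gates.

(ii) Detectors with $a=1$ and $\Delta=1/d$ interpolate the sample in the head, at cost at most $Cn^3$. Every $\lambda$-optimal head therefore has $\mathbb E|\bar u|\le Cn^{3/2}$, by Lemma B.1. Lemma C.1 with $w=0$ and $b=0$ gives $|\mathbb E[yf]|\le Cn^{3/2}2^{-d/20}$, which proves the claim.

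(iii) We may assume $\rho\le1$, and we work on the event of Lemma C.1. By Lemma C.2, it suffices to show that $r\le\rho^{1/3}$ along the dynamics.

First let $\lambda>4C_2\rho^{1/3}$, and put $\kappa_*=\rho^{2/3}/2$. By (F1), $r^2\le2K$. At any network with $K=\kappa_*$, Lemma C.2 gives

$$F_\lambda\ge\tfrac12-2C_2\rho+\lambda\kappa_*>\tfrac12 .$$

The dynamics starts at $F_\lambda=\frac12$, so it never visits such a network. Moreover, $K=(F_\lambda-\widehat{\mathcal L})/\lambda$ is the sum of a nonincreasing function and a continuous function of time. It cannot jump upward. Since it starts at $0$, it stays below $\kappa_*$ forever.

Now let $\lambda=0$. Energy dissipation and Cauchy–Schwarz show that $r(t)$ is continuous. They also give, while $r(t)\le1$,

$$r(t)^2\le t\big(\tfrac12-\widehat{\mathcal L}(f_t)\big)\le C_2t\big(\rho+r(t)^3\big).$$

Thus $r(t)$ cannot reach $\rho^{1/3}$ before time $\rho^{-1/3}/(2C_2)$. ∎
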